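# Naming the Exceptions: The Structure of Approximate Differential Privacy After Subsampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The parameter δ of approximate differential privacy is often described as the chance that a person is exposed, everyone else being fully protected. We show that this description is false in general and becomes true after subsampling, for every δ, including δ ≫ 1/n. Suppose an (O(1), δ)-differentially private algorithm on countable spaces is run on a random sample of about n out of Õ(n²) records. Its answer can be reproduced exactly by a mechanism that also publishes a list of exposed records and gives every unlisted record (ε, δ′)-privacy. The dataset size grows only logarithmically in 1/δ′. Outside an event of arbitrarily small constant probability, the list has expected length about nδ, which is optimal. For finite output spaces we obtain δ′ = 0, at the price of a larger polynomial and a small error in total variation. The construction is inefficient, and under standard cryptographic assumptions it has to be. Under the same assumptions there is no efficient general method for amplifying δ, which answers a question of Blanc, Pires and Pitassi.

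## 1 Introduction

A relaxed privacy definition is a decision to tolerate some harm in exchange for utility. A data publisher who adopts one should be able to say what the harm is and who bears it.

For (ε, δ)-differential privacy [8] there is a popular answer: each person is exposed with probability δ and otherwise has pure differential privacy. The example behind it is the "name and shame" algorithm, which publishes each record with probability δ. Kifer and Lin [17] examined definitions written in this style, in which a privacy predicate must hold outside a set of bad outputs. They explained, crediting Mironov, that such definitions are not preserved by post-processing. They recommended using the strongest consistent definition that the inconsistent one implies, and they characterized the predicates that give consistent definitions.

This raises a converse question. Are the consistent relaxations anything more than post-processed versions of the naive one? If they are not, then all the utility that δ adds comes from giving up a few identifiable records. If they are, then δ permits a kind of harm that the popular answer overlooks.

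Earlier work covers two special cases. For one fixed pair of neighboring datasets, every mechanism is a post-processing of a leaky randomized response [13], but the post-processing depends on the pair. When δ is far below 1/n, it can be made negligible by using polynomially more data [6]. Neither result describes a whole mechanism when nδ is large, so that many people may be exposed in every run. In that regime the list of exposed people is itself sensitive. It can expose further people, who must then be listed as well.

Our first main result shows that this cascade can be stopped. After subsampling at a rate of about 1/n, *any* algorithm can be given a public list such that the answer and the list together are private for everyone not listed. Outside a fallback event of small probability, each person is listed hardly more often than the algorithm violates their differential privacy constraint. For an (ε₀, δ)-private algorithm that sees about n records, about nδ records are listed. The result applies to every consistent predicate in the sense of [17].

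Our second contribution shows that the two costs of this construction are real. Without subsampling, a list may need Ω(n/log(1/δ)) entries in place of nδ. Under the decisional linear assumption, short lists cannot be produced efficiently. The same example shows that efficient mechanisms cannot in general reduce δ faster than in inverse proportion to the sample size. This settles a question raised in [3].

Section 2 states the listing theorems and applies them. Section 3 gives the two lower bounds, and Section 4 discusses related work. The longer proofs are in the appendices.

## 2 Reasoning About δ

A dataset is a finite subset x of a countable universe of records. Its neighbors are obtained by adding or removing one record, and x − u denotes x without u. Output spaces are countable. We write $P_{\mathcal A}(E\mid x)$ for the probability that $\mathcal A(x)\in E$. An algorithm is (ε, δ)-differentially private if $P_{\mathcal A}(E\mid x)\le e^\epsilon P_{\mathcal A}(E\mid y)+\delta$ for all neighbors x, y and all E.

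The random set $\mathrm{Sub}_p(x)$ keeps each record of x independently with probability p. Suppose x holds n/p independent draws from a population, made distinct by labels that $\mathcal A$ ignores. Then $\mathcal A\circ\mathrm{Sub}_p$ runs $\mathcal A$ on an independent sample of mean size n. So for statistical tasks, subsampling costs only extra data.

**Definition 2.0.1.** (Listing mechanism). *A listing mechanism $\mathcal B$ outputs a pair (o, S), where o is the answer and S ⊆ x is the list. It is (ε, δ′)-private for the unlisted if, for all x, all u ∈ x, and all sets E of outputs whose lists omit u,*
$$P_{\mathcal B}(E\mid x)\le e^\epsilon P_{\mathcal B}(E\mid x-u)+\delta' \quad\text{and}\quad P_{\mathcal B}(E\mid x-u)\le e^\epsilon P_{\mathcal B}(E\mid x)+\delta'.$$

Listed records are published in full and receive no guarantee. This is a strict form of the template discussed in [17, Section 2.2]. The bad outputs for u do not depend on the dataset, and anyone can see whether one has occurred.

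Passing from a listing mechanism to a consistent definition is easy.

**Proposition 2.0.2.** *Suppose $\mathcal B$ is (ε, δ′)-private for the unlisted and, on every dataset, lists each record with probability at most β. Then $\mathcal B$ and its post-processings are (ε, β + δ′)-differentially private. If δ′ = 0 and x, y differ in j records, then $P_{\mathcal B}(E\mid x)\le e^{j\epsilon}P_{\mathcal B}(E\mid y)+j\beta$.*

*Proof.* Discard the outputs that list a record of x ∖ y. This costs at most β per record. Then apply Definition 2.0.1 one record at a time, going from x to x ∩ y and from there to y. □

Our goal is the reverse direction. We state it for arbitrary algorithms, using the following quantity.

**Definition 2.0.3.** (Exposure). *Fix $\mathcal A$ and ε₀ ≥ 0. For u ∈ T let*
$$e_u(T)=\sum_o\big(P_{\mathcal A}(o\mid T)-e^{\epsilon_0}P_{\mathcal A}(o\mid T-u)\big)_+ ,$$
*and let $e_u(T)=0$ for u ∉ T. The exposure of u at rate p is $\Delta_u(x;p)=\mathbb E\,e_u(\mathrm{Sub}_p(x))$.*

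If $\mathcal A$ is (ε₀, δ)-differentially private, then $\Delta_u(x;p)\le p\delta$.

### 2.1 The Listing Theorems

In both theorems, n ≥ 1, ε₀ ≥ 0, ε, η ∈ (0, 1], and Λ = ε₀ + ln(2n/η). The implied constants are universal.

**Theorem 2.1.1.** (Exact listing). *Let δ′ ∈ (0, 1/2]. There is a rate p with*
$$\frac1p=O\!\left(\frac{e^{\epsilon_0}\,n\,\Lambda^2\ln(1/\delta')}{\epsilon\,\eta^4}\right)$$
*such that every algorithm $\mathcal A$ has a listing mechanism $\mathcal B$ with the following properties.*

1. *On every dataset x, the answer of $\mathcal B$ has exactly the distribution of $\mathcal A(\mathrm{Sub}_p(x))$.*
2. *$\mathcal B$ is (ε, δ′)-private for the unlisted.*
3. *If |x| ≤ n/p, there is a fallback event of probability at most η such that, for every u ∈ x,*
$$\Pr[u\text{ is listed and there is no fallback}]\le(1+\eta)\,\Delta_u(x;p)+\eta p/n .$$

Item 1 says that $\mathcal B$ is sufficient for $\mathcal A\circ\mathrm{Sub}_p$. Hence no utility measure that obeys the sufficiency axiom of [17] ranks $\mathcal B$ below it. For an (ε₀, δ)-private $\mathcal A$, Item 3 bounds the expected number of records listed outside the fallback by (1 + η)nδ + η.

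If we accept a small error in the answer, both δ′ and the fallback can be removed.

**Theorem 2.1.2.** (Pure listing). *Let $\mathcal A$ have a finite output space $\mathbb O$. There is a rate p with*
$$\frac1p=O\!\left(\frac{e^{\epsilon_0}\,n\,\Lambda^2\,(n+\ln|\mathbb O|)}{\epsilon^2\eta^5}\right)$$
*and a listing mechanism $\mathcal B$, defined on datasets of size at most n/p, with the following properties.*

1. *Its answer is within total variation distance η of $\mathcal A(\mathrm{Sub}_p(x))$.*
2. *It is (ε, 0)-private for the unlisted.*
3. *It lists each u ∈ x with probability at most $(1+\eta)\Delta_u(x;p)+\eta p/n$.*

Both theorems are proved in Appendices A and B. The main step is the choice of the list.

Suppose the sample was T and the answer was o. We choose S ⊆ T with probability proportional to
$$R^{|S|}\,g(S)^{\alpha}.$$
Here R is large, α is slightly below 1, and g(S) is proportional to the overall probability that *this same rule* outputs (o, S). The self-reference does three things.

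- If (o, S) points to another sampled record u, then the longer list S ∪ {u} is much more likely than S. So the chosen list rarely points to anyone outside it. This accounts for whatever the list itself reveals.
- If u can be removed without making o much less likely, then the reward R is too small to justify listing u. So the list is short.
- Because α < 1, the solution g is stable when a record is deleted. This is needed because the rule depends on the sensitive dataset.

### 2.2 Applications

Consider q-generic differential privacy, for the neighbors above and a predicate q that is consistent with the two privacy axioms of [17]. By [17, Theorem 2.1.3], there is a concave nondecreasing function M such that every mechanism obeys $P(E\mid x)\le M(P(E\mid x-u))$.

**Corollary 2.2.1.** *Let $\mathcal A$ satisfy such a definition, and let a ∈ (0, 1]. With ε₀ = ln(1/a), Theorems 2.1.1 and 2.1.2 apply with $\Delta_u(x;p)\le pM(a)$.*

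*Proof.* The number $e_u(T)$ is the maximum over E of $P(E\mid T)-P(E\mid T-u)/a$. This difference is negative if $P(E\mid T-u)>a$, and at most M(a) otherwise. □

Letting a tend to 0 separates two features of a predicate. The intercept M(0+) is paid for in published records, about nM(0+) of them. The rest of the curve is paid for in sample size alone.

Theorem 2.1.2 and Proposition 2.0.2 together answer the question of Section 1, for finite output spaces. The naive definition implies approximate differential privacy. Conversely, after polynomial subsampling and up to error η, every approximately private algorithm is a post-processing of a mechanism that satisfies the naive definition, with essentially the subsampled value pδ. That mechanism also has group privacy with an additive term linear in the group size. The usual additive term grows exponentially.

**Example 2.2.2.** (The list cannot be shorter). Let $\mathcal A$ publish each record independently with probability δ, so that it is (0, δ)-private. Let $\mathcal B$ satisfy Items 1 and 2 of Theorem 2.1.1, and let |x| = n/p. An answer containing u is impossible on x − u. So on x, the record u is published but unlisted with probability at most δ′. By the Cauchy–Schwarz inequality, the expected number of records listed outside any event of probability η is at least
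$$n\delta-|x|\delta'-\sqrt{\eta\,(n\delta+n^2\delta^2)} .$$
The leading term nδ is therefore optimal, including its constant.

## 3 Reasoning About the Costs

### 3.1 Subsampling Cannot Be Dropped

On the original dataset, the popular reading of δ can be wrong by an exponential margin.

**Theorem 3.1.1.** *Let k ≥ 1 and m ≥ 48 be integers, and put n = mk and δ = $2^{-k}$. There is a (ln 2, δ)-differentially private algorithm $\mathcal A$ on a universe of n records with the following property. Suppose $\mathcal B$ is (ε, 1/n)-private for the unlisted, and its answer is within total variation distance 1/4 of $\mathcal A(x)$ for every x. Then on some dataset its expected list length is at least*
$$\frac{n}{16k}-2e^{k\epsilon}.$$

For fixed ε and δ and growing n, this is Ω(n/log(1/δ)). The proof is in Appendix C.

### 3.2 Efficient Mechanisms Cannot Produce the List

A statistical task consists of a family of populations and a set of valid answers for each. Mechanisms receive independent samples from one of the populations. We use a security parameter κ and the following primitives, secure against polynomial-size circuits.

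**Assumption 3.2.1.**

1. *There is a signature scheme that is unforgeable under chosen-message attack.*
2. *NP has noninteractive proofs without setup that are perfectly complete, perfectly sound and computationally witness indistinguishable.*
3. *NP has perfectly complete noninteractive proofs with two computationally indistinguishable kinds of keys. Under every hiding key, the distribution of a proof does not depend on the witness. Under a binding key, a trapdoor efficiently extracts a witness from every accepted proof.*

Item 1 follows from one-way functions [20]. Groth, Ostrovsky and Sahai [11] construct Items 2 and 3 from the decisional linear assumption in verifiable bilinear groups.

**Theorem 3.2.2.** *Under Assumption 3.2.1, for every integer polynomial K = K(κ) ≥ 2 there is a statistical task, with records and answers of polynomial length, such that the following hold for large κ.*

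1. *A polynomial-time (ln 2, 2/K)-differentially private algorithm gives a valid answer with probability at least 0.99 from $\lceil\log_2K\rceil+7$ samples.*
2. *Let $\mathcal B$ be a polynomial-size listing mechanism that is (ε, δ′)-private for the unlisted, with ε ≤ κ/2. On N = poly(κ) samples from some population,*
$$\Pr[\text{the answer is valid and the list is empty}]\le KN\delta'+\mathrm{negl}(\kappa).$$

The proof is in Appendix D. For the algorithm in Item 1, nδ = O(log K/K), so the list of Theorem 2.1.1 is usually empty. An efficient mechanism with negligible δ′ must list someone essentially whenever it succeeds.

An ordinary private mechanism is a listing mechanism whose list is always empty. So every efficient (ε, δ′)-private solution with constant success probability has δ′ = Ω(1/(KN)).

Blanc, Pires and Pitassi [3, Section 4] ask whether the amplification theorem of [6] has an efficient analogue. That theorem passes from δ = O(1/n³) to any δ′ with poly(n, log(1/δ′)) samples. Taking K = κ shows that under Assumption 3.2.1 it has no such analogue. The proof also covers their convention, in which neighbors differ by replacing a record.

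## 4 Related Work

Our question comes from Kifer and Lin's discussion [17] of probabilistic differential privacy [18] and related definitions. The closest structural result is the decomposition of Kairouz, Oh and Viswanath [13]. It needs no subsampling, but it treats one pair of inputs at a time. Theorem 3.1.1 shows that such decompositions cannot always be assembled into a short list.

Kasiviswanathan and Smith [16] give Bayesian semantics for δ ≪ 1/n. Bun, Nelson and Stemmer [7] remove small δ in the local model, and Bun et al. [6] amplify small δ for general statistical tasks. When nδ ≪ 1, our list is usually empty and Theorem 2.1.1 is a result of the same kind. Its new content is the regime nδ ≳ 1, where Example 2.2.2 shows that δ cannot be removed.

Redberg and Wang [19] observe that individual privacy losses are sensitive, and show how to publish them for objective perturbation. Our lists are coarser, but they exist for every subsampled algorithm. They resemble the stable compression sets of learning theory [4].

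Several ideas in the proofs have earlier sources.

- Fixing a few coordinates so that the rest are spread out is central to work on sunflowers [1] and lifting theorems [10]. Those decompositions are made for one fixed distribution. We need one that is stable under deletion.
- Our fixed-point equation is a variant of the rate-distortion equations [2], with unequal weights on the two entropies as in [21].
- Appendix B combines the distance-to-instability idea [9, 22] with amplification by subsampling [15]. Obtaining pure privacy by mixing in a uniform answer is folklore [12].
- Appendix D builds on the task of Bun, Chen and Vadhan [5], which asks for a witness-indistinguishable proof of knowing a signature. Proofs that are extractable only with small probability appear in [14].

## 5 Conclusions

After polynomial subsampling, approximate differential privacy amounts to strong privacy for most people, together with the publication of about nδ records. This fails on the original dataset. Under standard assumptions it also fails for efficient mechanisms, which may be unable to tell whom they have exposed.

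We have not determined the best sampling rate. Our construction uses nearly quadratically many records, and we do not know whether nearly linearly many suffice. It would also be useful to replace the list by a graded report of each person's privacy loss.

## Appendix A: Choosing the List

For a listing mechanism with probabilities $P_1$, call z = (o, S) *fragile at x* if $P_1(z\mid x)>8P_1(z\mid x-u)$ for some u ∈ x ∖ S.

**Lemma A.1.** *Let λ ≥ 2, R ≥ 1, θ ∈ (0, 1/2] and $p_1=\theta/(4e^{\epsilon_0}R)$. There is a listing mechanism $\mathcal B_1$ that draws $T=\mathrm{Sub}_{p_1}(x)$, answers with $\mathcal A(T)$, and lists a subset of T, such that for every x:*

*(a) each u ∈ x is listed with probability at most $\Delta_u(x;p_1)/(1-\theta)+2^{-\lambda}$;*

*(b) the output is fragile at x with probability at most $5\lambda^2p_1|x|/R$.*

*Proof.* Put α = 1 − 1/λ and ρ = p₁/(1 − p₁). Fix an answer o and let
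$$w(T)=\rho^{|T|}P_{\mathcal A}(o\mid T).$$
On input x, the probability of sample T and answer o is $(1-p_1)^{|x|}w(T)$. Note that w does not depend on x.

**Step 1: the rule.** Let $\mathcal D$ be the family of sets S such that S ⊆ T ⊆ x for some T with w(T) > 0. If $\mathcal D$ is empty, then o never occurs and we put g = 0. Otherwise, for g ≥ 0 supported on $\mathcal D$, define
$$W(T)=\sum_{S\subseteq T}R^{|S|}g(S)^\alpha,\qquad \Phi(g)=\sum_{T\subseteq x:\,w(T)>0}w(T)\ln W(T)-\alpha\sum_Sg(S).$$

The function Φ is upper semicontinuous, is finite when g is positive on $\mathcal D$, and tends to −∞ as g grows. So it has a maximizer, and we fix one. The maximizer is positive on $\mathcal D$, because raising a zero coordinate to a small t gains a positive multiple of $t^\alpha$ and loses only αt. In particular $W(T)\ge g(\emptyset)^\alpha>0$ for all T.

Setting the derivatives to zero gives
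$$g(S)^{1-\alpha}=R^{|S|}\sum_{T:\,S\subseteq T\subseteq x}\frac{w(T)}{W(T)}. \tag{1}$$
This also holds for S ⊆ x outside $\mathcal D$, where both sides vanish.

Given T and o, the mechanism lists S ⊆ T with probability $R^{|S|}g(S)^\alpha/W(T)$. Put
$$\mu(T,S)=\frac{w(T)R^{|S|}g(S)^\alpha}{W(T)}\qquad(S\subseteq T\subseteq x).$$
Then $\sum_S\mu(T,S)=w(T)$, and (1) gives $\sum_T\mu(T,S)=g(S)$. Hence
$$P_1(o,S\mid x)=(1-p_1)^{|x|}g(S).$$

**Step 2: the list is short.** For T containing u we have $w(T)\le\rho e^{\epsilon_0}w(T-u)+v(T)$, where
$$v(T)=\rho^{|T|}\big(P_{\mathcal A}(o\mid T)-e^{\epsilon_0}P_{\mathcal A}(o\mid T-u)\big)_+ .$$
Also W(T) ≥ W(T − u). Using (1) for S − u,
$$\begin{aligned}
\sum_{S\ni u}g(S)&\le\sum_{T\ni u}v(T)+\rho e^{\epsilon_0}\sum_{S\ni u}R^{|S|}g(S)^\alpha\sum_{T\supseteq S}\frac{w(T-u)}{W(T-u)}\\
&\le\sum_{T\ni u}v(T)+\rho e^{\epsilon_0}R\sum_{S\ni u}g(S)^\alpha g(S-u)^{1-\alpha}.
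\end{aligned}$$

Let t be the probability that u is listed. Multiply by $(1-p_1)^{|x|}$, sum over o, and apply Hölder's inequality to the sum over (o, S). Since $\rho e^{\epsilon_0}R\le\theta/2$, we get
$$t\le\Delta_u(x;p_1)+\tfrac{\theta}{2}\,t^\alpha .$$
If $t\ge2^{-\lambda}$, then $t^\alpha\le2t$, and so $t\le\Delta_u(x;p_1)/(1-\theta)$. This proves (a).

**Step 3: the output rarely points to an unlisted record.** For g(S) > 0 and u ∈ x ∖ S, let c = c(o, S, u) be the conditional probability that u ∈ T given the output (o, S). Applying (1) to S and to S ∪ {u} gives
$$c=\frac1R\left(\frac{g(S\cup\{u\})}{g(S)}\right)^{1/\lambda}.$$
Taking expectations over the output,
$$\mathbb E\sum_{u\in x\setminus S}c=\mathbb E|T\setminus S|,\qquad \mathbb E\sum_{u\in x\setminus S}c^\lambda=R^{-\lambda}\,\mathbb E|S| .$$
The second identity holds because each list S′ arises as S ∪ {u} in |S′| ways.

Considering c ≤ 1/R and c > 1/R separately shows that $c^2\le c/R+R^{\lambda-2}c^\lambda$. Therefore
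$$\mathbb E\sum_{u\in x\setminus S}c^2\le\frac{\mathbb E|T|}{R}=\frac{p_1|x|}{R}. \tag{2}$$

**Step 4: the rule is stable.** Fix o and u ∈ x. Let g′, W′, μ′ be the objects of Step 1 for x − u. For S omitting u with g(S) > 0, put
$$\tilde g(S)=\sum_{T\not\ni u}\mu(T,S)=(1-c)\,g(S).$$

Consider the pairs S ⊆ T ⊆ x − u with w(T) > 0. Both μ and μ′ are positive on these pairs, so $\tilde g$ and g′ have the same support. On this support define
$$s=\ln(\tilde g/g'),\qquad d=\ln(g/\tilde g)=-\ln(1-c)\ge0 .$$
On the same pairs,
$$\ln\frac{\mu(T,S)}{\mu'(T,S)}=\alpha\,(s+d)(S)+\ln\frac{W'(T)}{W(T)} .$$

Multiply by μ − μ′ and sum. The last term contributes nothing, because $\sum_S\mu(T,S)=\sum_S\mu'(T,S)=w(T)$. The log-sum inequality, applied in both directions, gives
$$\sum_S(\tilde g-g')\,s\;\le\;\sum_{T,S}(\mu-\mu')\ln\frac{\mu}{\mu'}\;=\;\alpha\sum_S(\tilde g-g')(s+d).$$
With L = α/(1 − α) = λ − 1, this becomes
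$$\sum_S\tilde g\,(1-e^{-s})(s-Ld)\le0. \tag{3}$$

The factor $(1-e^{-s})(s-Ld)$ is nonnegative unless 0 < s < Ld, and in that range it is at least −L²d²/4. It is at least 1/2 when s ≥ Ld + 1. Moreover $(1-c)\ln^2(1-c)\le c^2$, because the logarithmic mean of 1 and 1 − c is at least their geometric mean. So (3) implies
$$\sum_{S:\,s\ge Ld+1}\tilde g\;\le\;\frac{L^2}{2}\sum_S\tilde g\,d^2\;\le\;\frac{\lambda^2}{2}\sum_{S\not\ni u}g\,c^2. \tag{4}$$

Now divide the sets S that omit u and have g(S) > 0 into three classes.

- Those with c > 1/(2λ), which include those with $\tilde g=0$, have total g-mass at most $4\lambda^2\sum gc^2$.
- Those with c ≤ 1/(2λ) and s ≥ Ld + 1 have $g\le2\tilde g$. By (4), their total g-mass is at most $\lambda^2\sum gc^2$.
- The rest have d ≤ 2c ≤ 1/λ, and so ln(g/g′) = s + d < λd + 1 ≤ 2. For them, $P_1(o,S\mid x)\le8P_1(o,S\mid x-u)$.

Multiply the masses of the first two classes by $(1-p_1)^{|x|}$, sum over o and u, and apply (2). This proves (b). □

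## Appendix B: Protecting the Unlisted

Let k ≥ 1 be an integer, chosen separately for each theorem. Set
$$\theta=\frac\eta4,\qquad Y=\frac{20e^{\epsilon_0}n^2}{\theta^3},\qquad\lambda=3\log_2Y,\qquad R=\frac{5\lambda^2n}{\theta},$$
$$p_1=\frac{\theta}{4e^{\epsilon_0}R},\qquad p_2=\frac{\theta}{16k},\qquad p_3=\epsilon\theta,\qquad p'=p_1p_2,\qquad p=p'p_3 .$$
Then λ = O(Λ) and λ ≤ Y. It follows that
$$\frac1p=\frac{320\,e^{\epsilon_0}\lambda^2nk}{\epsilon\theta^4},\qquad 2^{-\lambda}\le\frac1{Y\lambda^2}=\frac{\theta p_1}{n}. \tag{5}$$

**Step 1: deleting many records at once.** Let $P_2$ be the probabilities of $\mathcal B_1\circ\mathrm{Sub}_{p_2}$, and write X for the intermediate sample. Let V(z | x) be the probability that the output is z and that z is fragile at X. Lemma A.1(b) gives $\sum_zV(z\mid x)\le\theta p'|x|/n$.

Fix z = (o, S) with S ⊆ x. For u ∈ x ∖ S, compare each X containing u with X − u:
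$$\Pr[\text{output }z,\ u\in X,\ z\text{ not fragile at }X]\le\frac{8p_2}{1-p_2}P_2(z\mid x)\le16p_2P_2(z\mid x).$$
Hence, for every D ⊆ x ∖ S with |D| ≤ k,
$$P_2(z\mid x\setminus D)\ge\Pr[\text{output }z,\ X\cap D=\emptyset]\ge(1-\theta)P_2(z\mid x)-V(z\mid x). \tag{6}$$
The error term does not depend on D.

**Step 2: keeping the stable part.** For S ⊆ x define
$$L_r(z\mid x)=\min_{D\subseteq x\setminus S,\ |D|\le r}P_2(z\mid x\setminus D),\qquad G(z\mid x)=(1-\theta)\sum_{r=0}^k\frac{2^r}{2^{k+1}-1}L_r(z\mid x),$$
and put G(z | x) = 0 otherwise. Clearly $G\le(1-\theta)P_2$. By (6),
$$\theta\le1-\sum_zG(z\mid x)\le2\theta+\theta p'|x|/n. \tag{7}$$
For u ∈ x ∖ S we have $L_{r+1}(z\mid x)\le L_r(z\mid x-u)$. Therefore
$$G(z\mid x)\le2G(z\mid x-u)+2^{-k}P_2(z\mid x). \tag{8}$$

**Step 3: the last subsample.** Below we complete G to a listing mechanism $\mathcal B_3$ such that
$$P_3(E\mid x)\le\theta^{-1}P_3(E\mid x-u)+\delta' \tag{9}$$
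whenever the lists in E omit u. We then put $\mathcal B=\mathcal B_3\circ\mathrm{Sub}_{p_3}$. Conditioning on whether u is sampled gives
$$(1-p_3)P_{\mathcal B}(E\mid x-u)\le P_{\mathcal B}(E\mid x)\le(1+p_3/\theta)P_{\mathcal B}(E\mid x-u)+\delta'.$$
Since $1-p_3\ge e^{-\epsilon}$ and $1+p_3/\theta\le e^\epsilon$, the mechanism $\mathcal B$ is (ε, δ′)-private for the unlisted.

Two more facts follow by averaging over the last subsample. First, if |x| ≤ n/p, then (7) shows that the mass missing from G is at most 3θ. Second, $G\le P_2$, so Lemma A.1(a) and (5) bound the mass that G gives to lists containing u by
$$\frac{\Delta_u(x;p)}{1-\theta}+p_2p_3\,2^{-\lambda}\le(1+\eta)\Delta_u(x;p)+\frac{\theta p}{n}. \tag{10}$$

*Proof of Theorem 2.1.1.* Take $k=\lceil\log_2(1/\delta')\rceil$. Let
$$H(o,T\mid x)=\Pr[\mathrm{Sub}_{p'}(x)=T]\,P_{\mathcal A}(o\mid T)$$
describe the mechanism that lists its entire sample. It has the same answer distribution as $P_2$. Hence
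$$\phi(o,x)=1-\frac{\sum_SG(o,S\mid x)}{\sum_TH(o,T\mid x)}$$
lies in [θ, 1], where we take φ = 1 if the denominator is zero.

Put $P_3=G+\phi H$, and call the second component the fallback. The answer of $\mathcal B_3$ has exactly the distribution of $\mathcal A\circ\mathrm{Sub}_{p'}$, which gives Item 1.

If the list of z omits u, then $H(z\mid x)\le H(z\mid x-u)$. So the fallback mass of z on x is at most 1/θ times its fallback mass on x − u. Together with (8), this proves (9) and hence Item 2. Item 3 follows from the two averaged facts, and the bound on 1/p follows from (5). □

*Proof of Theorem 2.1.2.* Put ζ = θ/n and $k=\lceil2n/p_3+\log_2(|\mathbb O|/\zeta)\rceil$. Then $k=O((n+\ln|\mathbb O|)/(\epsilon\eta))$, and (5) gives the stated rate. Let
$$Z(o,S\mid x)=\Pr[\mathrm{Sub}_{p'}(x)=S]/|\mathbb O| .$$
Put $P_3=(1-\zeta)G+\zeta Z$, and give the remaining mass to a new answer ⊥ with an empty list.

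Every input has $p'|x|\le n/p_3$, so $(1-p')^{|x|}\ge2^{-2n/p_3}$. Also $P_2(o,S\mid x)\le p'^{\,|S|}$, because the list lies inside the sample. Thus, when the list of z omits u,
$$2^{-k}P_2(z\mid x)\le\zeta Z(z\mid x)\le\zeta Z(z\mid x-u).$$
With (8), this gives $P_3(z\mid x)\le2P_3(z\mid x-u)$ for every such z whose answer is not ⊥. By (7), the probability of ⊥ always lies between (1 − ζ)θ and 1 − ζ. So (9) holds with δ′ = 0, which proves Item 2.

The answer marginal of G is dominated by the distribution of $\mathcal A\circ\mathrm{Sub}_{p'}$. So the total variation error of $\mathcal B$ is at most ζ + 3θ ≤ η, which proves Item 1. The component Z adds ζp = θp/n to (10), which proves Item 3. □

## Appendix C: Long Lists Without Subsampling

*Proof of Theorem 3.1.1.* Divide the universe into groups $U_1,\dots,U_m$ of size k. The algorithm $\mathcal A$ outputs independent bits $b_1,\dots,b_m$. If x has c records in $U_j$, then $b_j=1$ with probability $a_c$, where $a_0=0$ and $a_c=2^{c-k-1}$ for c ≥ 1. We have $a_c\le a_{c+1}\le2a_c+2^{-k}$ and $1-a_c\in[1/2,1]$. So $\mathcal A$ is (ln 2, δ)-differentially private.

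Choose x by making each group full or empty, independently and with equal probability. Call an answer *clean* if the bit of every empty group is 0. The answer of $\mathcal A$ is always clean. Its number of ones is binomial with parameters m and 1/4. By Chebyshev's inequality, this number is at least m/8 with probability at least 3/4.

Hence, with probability at least 1/2, the answer of $\mathcal B$ is clean and has at least m/8 ones. So for $\mathcal B$,
$$\sum_j\Pr[\text{clean},\ b_j=1]\ge m/16 .$$

Fix j and the part y of the dataset outside $U_j$. Let E be the set of outputs in which $b_j=1$, every other group that is empty in y has bit 0, and the list avoids $U_j$. Deleting the k records of $U_j$ one at a time gives
$$P_{\mathcal B}(E\mid y\cup U_j)\le e^{k\epsilon}\big(P_{\mathcal B}(E\mid y)+k/n\big).$$
Averaging over y,
$$\Pr[\text{clean},\ b_j=1,\ S\cap U_j=\emptyset]\le e^{k\epsilon}\big(\Pr[U_j\text{ is the only empty group with bit }1]+k/n\big).$$

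The events on the right are disjoint for different j. So the left sides sum to at most $2e^{k\epsilon}$. The expected number of groups that meet S is therefore at least $m/16-2e^{k\epsilon}$. □

## Appendix D: Exposure That Cannot Be Detected Efficiently

*Proof of Theorem 3.2.2.* We allow algorithms to toss coins with rational bias.

**The task.** Generate a signature key pair with verification key vk. Choose t\* uniformly from {1, …, K}. Generate proof keys $\sigma_1,\dots,\sigma_K$ as in Assumption 3.2.1(3), with $\sigma_{t^*}$ binding and the others hiding.

Using Assumption 3.2.1(2), attach a certificate for the following NP statement: there is an index such that all keys at other indices are possible outputs of the hiding-key generator. Let pp consist of vk, the K keys, and the certificate.

The associated population consists of the records (pp, m, signature of m), with m uniform in $\{0,1\}^\kappa$. A valid answer is a triple (pp, t, π), where π is accepted under $\sigma_t$ as a proof that some message has a signature under vk. The task consists of all populations that can be generated in this way.

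**Item 1.** Call a record well formed if its certificate and signature verify. Give weight $2^c$ to each value of pp that appears in c ≥ 1 well-formed records, and give weight K to ⊥. Sample in proportion to these weights. If a value pp is chosen, pick t uniformly and prove the statement under $\sigma_t$, using the lexicographically first well-formed record with that pp as the witness.

By perfect soundness, every certified pp has at most one key that is not hiding, even if pp was chosen maliciously. So, given pp, the output does not depend on the witness, except for one value of t.

Adding a record that is not well formed changes nothing. Adding a well-formed record has one of two effects.

- It doubles an existing weight. All selection probabilities then change by a factor of at most 2. The change of witness affects outputs of total probability at most 1/K.
- It creates a weight of 2. The old selection probabilities change by a factor of at most 2, and the new value has probability at most 2/K.

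So the algorithm is (ln 2, 2/K)-differentially private on all datasets. On $\lceil\log_2K\rceil+7$ distinct samples, it succeeds with probability at least 128/129. The samples are distinct except with negligible probability.

**Item 2.** Generate a random population as above and run $\mathcal B$ on samples with messages $m_1,\dots,m_N$. Let γ be the probability of a valid answer with an empty list. It suffices to bound γ, since some population does no better than the average.

Change the experiment in two steps. First replace $\sigma_{t^*}$ by a hiding key. Then produce the certificate with the witness for index 1 in place of the witness for index t\*. Each step is computationally undetectable, even given t\* and the signing key. After both steps, the input of $\mathcal B$ is independent of t\*. Validity can be checked efficiently, so in the original experiment
$$\Pr[\text{valid, empty list},\ t=t^*]\ge\gamma/K-\mathrm{negl}(\kappa).$$

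On this event, the trapdoor extracts a signed message from π. A forger can generate the proof keys and the trapdoor itself, and can obtain the samples from its signing oracle. So, except with negligible probability, the extracted message is one of $m_1,\dots,m_N$.

Let $E_i$ be the set of valid outputs with an empty list, t = t\*, and extracted message $m_i$. When $\mathcal B$ is run on the other N − 1 samples, its output and the trapdoor are jointly independent of $m_i$. So $E_i$ then has average probability at most $2^{-\kappa}$. Apply Definition 2.0.1 for each fixed choice of keys and distinct samples, average, and sum over i. This gives
$$\gamma/K-\mathrm{negl}(\kappa)\le N\big(e^\epsilon2^{-\kappa}+\delta'\big).$$
Since ε ≤ κ/2, the term $e^\epsilon2^{-\kappa}$ is negligible, and Item 2 follows.

If neighbors differ by replacement, replace the i-th sample by a fixed dummy record in the last step. Item 1 then holds with parameters (2 ln 2, 6/K), since a replacement is a removal followed by an addition. □
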